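\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Diag}{Diag}

\title{Sharp Iteration Bounds for the\\ Scale-Shape Dual Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst-case iteration count of the scale-shape dual Newton method of
Barnfield, Burke, Friedlander, and Hoheisel for entropy-regularized least squares.
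Its known guarantee can be exponentially large in $1/\lambda$, where $\lambda$ is
the regularization parameter. For normalized problems with data norm at most $Z$,
a standard start, and $\lambda$ below a constant multiple of $1/(Z\log 2Z)$, we
prove that exact Newton directions reach a fixed tolerance in $\Theta(Z/\lambda^2)$
iterations in the worst case. The exponent $2$ is attained on a fixed $2\times2$
problem, for all step sizes in $[0,1]$ that keep the merit function below $3/2$
times its initial value. On that problem the scale starts and ends near one but
must pass below $e^{-\Omega(1/\lambda)}$, so a fixed floor on the scale prevents
convergence for small $\lambda$. With any fixed positive forcing term and
$\lambda=Z^{-2}$, adversarial inexact directions raise the worst case to
$e^{\Theta(Z)}$; solving one scalar equation exactly restores the polynomial bound.
Among iterations that keep the residual and its linearization below $4Z$, the
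optimal order for fixed $Z$ is $1/\lambda$. The analysis rests on an identity that
expresses the linearization error as a relative entropy.
\end{abstract}

\section{Introduction}

Maximum-entropy methods are used to reconstruct astronomical images~\cite{SB84} and
to compute spectra from quantum Monte Carlo data~\cite{Chuna25}. The weight on the
entropy is small when the data are accurate, so the usefulness of a solver depends
on how its cost grows as that weight decreases.

The underlying problem has data $A\in\R^{m\times n}$, $b\in\R^m$, $c\in\R^n$,
$q\in\R^n_{++}$, and $\lambda>0$, and reads
\begin{equation}\label{eq:primal}
 \min_{x\in\R^n_+}\ \frac1{2\lambda}\norm{Ax-b}^2+\ip{c,x}
 +\sum_{j=1}^n x_j\log(x_j/q_j).
\end{equation}
Barnfield, Burke, Friedlander, and Hoheisel~\cite{BBFH} write $x=\tau p$, with a
scale $\tau>0$ and a shape $p$ in the probability simplex $\Delta_n$. They apply a
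damped inexact Newton method to the resulting dual system $F(y,\tau)=0$ and prove
global linear convergence. Their rate involves a Lipschitz constant of the Jacobian
$DF$, and hence a factor $\tau^{-2}$ evaluated at the smallest scale in a sublevel
set of $\norm F$. That scale can be exponentially small in $\norm b/\lambda$. Their
theorem therefore leaves the true iteration count anywhere between logarithmic and
exponential in $1/\lambda$.

We close this gap by computing the linearization error of $F$ exactly. Its scalar
component is a relative entropy between consecutive primal iterates, and it controls
all the other components. An upper estimate of this entropy gives step sizes that do
not degenerate as $\tau\downarrow0$. Conversely, the line search limits the total
entropy of all steps, so a run that has to move far must do so in many short steps.

\paragraph{Contributions}
Section~\ref{sec:identity} derives the entropy identity.
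Section~\ref{sec:upper} removes the exponential dependence on $1/\lambda$ from the
guarantee of~\cite{BBFH}, with no change to the algorithm.
Section~\ref{sec:lower} proves a matching lower bound and gives two examples that no
choice of damping factors within a sublevel set can repair.
Section~\ref{sec:inexact} shows that the inexact method can take exponentially many
iterations in $\norm b$. Section~\ref{sec:other} determines how much a different
globalization can gain. All results concern exact arithmetic, and we report no
numerical experiments.

\subsection{The scale-shape method}

Let $A_j$ be the $j$th column of $A$ and $A_{\max}:=\max_j\norm{A_j}$. Define
\[
 h(y):=\log\sum_j q_je^{\ip{A_j,y}-c_j-1},\qquad
 p_j(y):=q_je^{\ip{A_j,y}-c_j-1-h(y)} .
\]
Then $h$ is convex, $p(y)\in\Delta_n$, $\nabla h=Ap$, and
$\nabla^2h=A(\Diag(p)-pp^\top)A^\top$. For $z=(y,\tau)\in\R^m\times\R_{++}$, the
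scale-shape system and its Jacobian are
\begin{equation}\label{eq:F}
 F(z)=\begin{bmatrix}F_y\\F_\tau\end{bmatrix}
 =\begin{bmatrix}b-\lambda y-\tau Ap(y)\\ \log\tau-h(y)\end{bmatrix},
 \qquad
 DF(z)=\begin{bmatrix}-\lambda I-\tau\nabla^2h(y)&-Ap(y)\\
 -(Ap(y))^\top&1/\tau\end{bmatrix}.
\end{equation}
We use three facts from \cite[Proposition~2.1 and Lemma~3.1]{BBFH}. The Jacobian is
everywhere nonsingular. The map $F$ has a unique zero $(y^*,\tau^*)$, and
$x^*=\tau^*p(y^*)$ solves \eqref{eq:primal}. The merit function $\rho:=\norm F$ has
compact sublevel sets in $\R^m\times\R_{++}$.

For iterates $z^k=(y^k,\tau_k)$ we write $\rho_k=\rho(z^k)$, $p^k=p(y^k)$, and
$x^k=\tau_kp^k$.

\begin{algo}[{\cite[Algorithm~3.1]{BBFH}}]\label{alg}
Fix $\mu,\gamma\in(0,1)$, $\bar\eta\in[0,1)$, a start $z^0$, a level $\beta>\rho_0$,
and a lower bound $\hat\tau>0$ for $\tau$ on $\{\rho\le\beta\}$. While $\rho_k>0$:
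\begin{enumerate}[1.]
\item Choose $\eta_k\in[0,\bar\eta]$ and $d^k=(\Delta y^k,\Delta\tau_k)$ whose
residual $r^k=(r^k_y,r^k_\tau):=F(z^k)+DF(z^k)d^k$ satisfies
$\norm{r^k}\le\eta_k\rho_k$.
\item Let $\bar\alpha_k$ be the largest $\alpha\le1$ with
$\tau_k+\alpha\Delta\tau_k\ge\hat\tau/2$.
\item Set $z^{k+1}=z^k+\alpha_kd^k$, where $\alpha_k$ is the largest
$\alpha\in\{\bar\alpha_k\gamma^\ell:\ell=0,1,\dots\}$ such that
$\rho(z^k+\alpha d^k)\le(1-\mu\alpha(1-\eta_k))\rho_k$.
\end{enumerate}
\end{algo}

We call a run \emph{exact} if $\eta_k=0$ for all $k$, and \emph{scale-exact} if
$r_\tau^k=0$ for all $k$. Let $N_\eps$ be the first index $k$ with $\rho_k\le\eps$.
With $\bar\mu:=\mu(1-\bar\eta)$, Step~3 implies
\begin{equation}\label{eq:armijo}
 \bar\mu\,\alpha_k\rho_k\le\rho_k-\rho_{k+1}.
\end{equation}

\subsection{Worst-case bounds}

For $Z\ge1$ and $0<\lambda\le1$, let $\cP(Z,\lambda)$ consist of the problems
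\eqref{eq:primal}, of any dimensions, with
\[
 A_{\max}\le1,\qquad\norm b\le Z,\qquad\norm q_1=1,\qquad\norm c_\infty\le1 .
\]
They are always started at $z^0=(0,1)$, the start used in the experiments
of~\cite{BBFH}. On this class $-2\le h(0)\le0$, and so
\begin{equation}\label{eq:start}
 \norm{F_y(z^0)}\le2Z,\qquad0\le F_\tau(z^0)\le2,\qquad\rho_0\le3Z .
\end{equation}

\begin{theorem}[Worst-case iteration count]\label{thm:main}
Fix $\mu$, $\gamma$, and $\bar\eta$. All constants below depend only on them.
\begin{enumerate}[(i)]
\item There is $\lambda_0>0$ such that, if $\lambda\le\lambda_0$ and
$\lambda Z\log(2Z)\le1$, the supremum of $N_{1/2}$ over $\cP(Z,\lambda)$ and all
exact runs is $\Theta(Z/\lambda^2)$. The same holds for scale-exact runs.
\item If $\bar\eta>0$ and $Z$ is sufficiently large, the supremum of $N_{1/2}$ over
$\cP(Z,Z^{-2})$ and all runs lies between $e^{\bar\eta Z/40}$ and $e^{4\bar\eta Z}$.
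\end{enumerate}
\end{theorem}

The upper bounds follow from Theorem~\ref{thm:upper}, and the lower bounds from
Theorems~\ref{thm:budget} and~\ref{thm:inexact}. The instance behind part~(i) has an
exponentially small solution, but this feature is not essential for the exponent
$2$. Theorem~\ref{thm:dip} obtains that exponent on a problem with
$\tau^*\approx\tau_0$, where the primal error stays large throughout the slow phase.
The matrix in that problem has entries of both signs. For a positive Laplace kernel
with positive data, Theorem~\ref{thm:laplace} gives the smaller count
$\Theta(1/\lambda)$, with the scale bounded above and below.

\subsection{Related work}

To our knowledge, \cite[Theorem~5.1]{BBFH} is the only previous complexity result
for Algorithm~\ref{alg}. For general systems with an $L$-Lipschitz Jacobian whose
singular values are at least $\sigma$, Nesterov~\cite{Nes07} and Polyak and
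Tremba~\cite{PT} bound the global phase by $O(L\rho_0/\sigma^2)$. Our upper bound
follows their two-phase pattern but avoids $L$, which is exponentially large here.
Yudin and Gasnikov~\cite{YG}, strengthening a result of Shi and Wang, show that this
order is optimal for Gauss--Newton-type methods over the general class. Cartis,
Gould, and Toint~\cite{CGT} construct slow examples for Newton's method in nonconvex
minimization. These hard functions are not of the form \eqref{eq:F}. That a residual
norm can force short Newton steps is a classical observation~\cite{AO87,Deuf}, and
the effect of adding variables on local convergence is studied in~\cite{AD10}.

Our local estimate is in the spirit of quasi-self-concordance~\cite{Bach}. For
functions with this property and parameter $M$, Doikov~\cite{Doikov} shows that a
gradient-regularized Newton method needs $\widetilde O(MD)$ steps, where $D$ is the
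diameter of the initial sublevel set; he also gives an accelerated scheme. The
classical dual of a problem in $\cP(Z,\lambda)$ has $M\le1$ and $D=O(Z/\lambda)$.
Our $\lambda^{-2}$ bound is thus a property of the scale-shape method, and not of
problem \eqref{eq:primal}.

Lower bounds obtained by comparing a distance with a step length appear in the work
of Nesterov and Todd~\cite{NT02} on interior-point methods and of He~\cite{He} on
matrix scaling. Our quadratic bound uses a limit on the \emph{sum} of squared step
lengths, as in the inequality between thermodynamic length and dissipation of
Salamon and Berry~\cite{SB83}. The new point is that the scale equation imposes such
a limit.

\section{Linearization error as relative entropy}\label{sec:identity}

This section computes the Taylor remainder of $F$ (Lemma~\ref{lem:identity}) and
estimates it from above and below (Lemmas~\ref{lem:local} and~\ref{lem:count}). It
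ends with bounds on the scale. Put $\varphi(t):=e^t-1-t$ and
$\KL(p\,\|\,p'):=\sum_jp_j\log(p_j/p_j')$. For $z=(y,\tau)$ and $z^+=(y^+,\tau^+)$
in $\R^m\times\R_{++}$, define
\begin{equation}\label{eq:E}
 \E(z,z^+):=\varphi\bigl(\log(\tau^+/\tau)\bigr)+\KL\bigl(p(y)\,\|\,p(y^+)\bigr).
\end{equation}
Both terms are nonnegative. Their sum is the generalized Kullback--Leibler
divergence between $\tau p(y)$ and $\tau^+p(y^+)$, divided by $\tau$. Along a
sequence we write $\E_k:=\E(z^k,z^{k+1})$.

\begin{lemma}[Entropy identity]\label{lem:identity}
For all $z$ and $z^+$ there is $\hat p\in\Delta_n$ such that
\begin{equation}\label{eq:identity}
 F(z^+)=F(z)+DF(z)(z^+-z)
 -\E(z,z^+)\begin{bmatrix}\tau A(\hat p-p(y))\\1\end{bmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
Write $p=p(y)$, $p^+=p(y^+)$, $\E=\E(z,z^+)$, and
\begin{equation}\label{eq:delta}
 \Delta y:=y^+-y,\qquad s:=\tau^+/\tau-1,\qquad
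 \delta_j:=s+\ip{A_j-Ap,\Delta y},\qquad\Sigma:=\sum_jp_je^{\delta_j}.
\end{equation}
Then $\sum_jp_j\delta_j=s$ and $p_j^+=p_je^{\delta_j}/\Sigma$. Hence
\[
 \KL(p\,\|\,p^+)=\log\Sigma-s=h(y^+)-h(y)-\ip{Ap,\Delta y}.
\]
The first term of \eqref{eq:E} is $s-\log(1+s)$. This proves the last row of
\eqref{eq:identity} and shows that
\begin{equation}\label{eq:Eformula}
 \E=\log\bigl(\Sigma/(1+s)\bigr).
\end{equation}
It follows that $\tau^+p_j^+=\tau p_je^{\delta_j-\E}$. The linearization of
$\tau p_j(y)$ at $z$ predicts the value $\tau p_j(1+\delta_j)$, and the difference is
\[
 \tau^+p_j^+-\tau p_j(1+\delta_j)=\tau p_j\bigl(\varphi(\delta_j-\E)-\E\bigr).
\]
The left sides sum to zero, so $\sum_jp_j\varphi(\delta_j-\E)=\E$. Since
$\varphi\ge0$, there is $\hat p\in\Delta_n$ with
$p_j\varphi(\delta_j-\E)=\E\hat p_j$ for all $j$. Multiplying the difference by $-A$
gives the first block of \eqref{eq:identity}.
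\end{proof}

To bound $\E$ from above, we measure residuals in the norm
\[
 \norm{(u,v)}_\tau:=\bigl(\norm u^2/\lambda^2+(1+\tau/\lambda)v^2\bigr)^{1/2},
 \qquad(u,v)\in\R^m\times\R .
\]

\begin{lemma}[Entropy of a short step]\label{lem:local}
Let $A_{\max}\le1$, and let $d=(\Delta y,\Delta\tau)$ solve $DF(z)d=-(u,v)$. If
$\nu:=\norm{(u,v)}_\tau\le1/4$, then
\[
 |\Delta\tau|\le\tau/2\qquad\text{and}\qquad
 \E(z,z+d)\le\frac{4\nu^2}{1+\tau/\lambda}.
\]
\end{lemma}

\begin{proof}
Use the notation \eqref{eq:delta}, with $s=\Delta\tau/\tau$. The last equation of
the system gives $s=\ip{Ap,\Delta y}-v$, and so $\delta_j=\ip{A_j,\Delta y}-v$. Put
\[
 Q:=\sum_jp_j\delta_j^2=\ip{\Delta y,\nabla^2h(y)\Delta y}+s^2 .
\]
The inner product of the first block with $\Delta y$ yields
\[
 \lambda\norm{\Delta y}^2+\tau Q=\ip{u,\Delta y}-\tau sv
 \le\bigl(\norm u^2/\lambda+\tau v^2\bigr)^{1/2}
 \bigl(\lambda\norm{\Delta y}^2+\tau Q\bigr)^{1/2}.
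\]
Thus $\norm{\Delta y}^2+v^2+(\tau/\lambda)Q\le\nu^2$, and
\[
 \delta_j^2\le2(\norm{\Delta y}^2+v^2)\le2\nu^2-2(\tau/\lambda)Q .
\]
Consequently $|\delta_j|\le1/2$, $|s|\le1/2$, and $(1+\tau/\lambda)Q\le2\nu^2$.
Since $e^t\le1+t+t^2$ for $t\le1$, we have $\Sigma\le1+s+Q$. Now
\eqref{eq:Eformula} gives $\E\le Q/(1+s)\le2Q$.
\end{proof}

\begin{lemma}[Cost of moving the scale]\label{lem:count}
If $z^0,\dots,z^N$ satisfy $\sum_{k<N}\E_k\le B$, then
\[
 |\log(\tau_N/\tau_0)|\le B+\sqrt{2NB}.
\]
\end{lemma}

\begin{proof}
We claim that $|t|\le\varphi(t)+\sqrt{2\varphi(t)}$ for all real $t$. For $t\ge0$
this follows from $\varphi(t)\ge t^2/2$. For $t<0$,
\[
 \bigl(|t|-\varphi(t)\bigr)^2=(1-e^t)^2=2\int_t^0(1-e^s)e^s\,ds
 \le2\int_t^0(1-e^s)\,ds=2\varphi(t).
\]
Hence $|\log(\tau_{k+1}/\tau_k)|\le\E_k+\sqrt{2\E_k}$. Sum over $k$ and apply the
Cauchy--Schwarz inequality.
\end{proof}

Part (ii) of the next lemma is the argument of \cite[Lemma~3.1(i)]{BBFH}, with the
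sign of $F_\tau$ retained.

\begin{lemma}[Scale bounds]\label{lem:scale}
For a problem in $\cP(Z,\lambda)$ and any $z=(y,\tau)$, the following hold.
\begin{enumerate}[(i)]
\item $\log\tau-F_\tau(z)\le\ip{Ap(y),y}$.
\item If $\rho(z)\le4Z$, then $\tau(\log\tau-F_\tau(z))\le7Z^2/\lambda$. In
particular, $\tau\le\max\{e^{1+F_\tau(z)},7Z^2/\lambda\}$.
\item If $A^\top b\le-\omega\ones$ with $\omega>0$, $\lambda\le1/2$, and
$\rho(z)\le\omega/2$, then $\log\tau\le-\omega/(4\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i). The left side is $h(y)$. Convexity gives $h(y)\le h(0)+\ip{Ap(y),y}$, and
$h(0)\le0$.

Part (ii). Combine (i) with
$\tau\ip{Ap,y}=\ip{b-F_y,y}-\lambda\norm y^2\le(5Z)^2/(4\lambda)$.

Part (iii). Here $\lambda\ip{Ap,y}=\ip{Ap,b-F_y}-\tau\norm{Ap}^2\le-\omega/2$, so (i)
gives $\log\tau\le\omega/2-\omega/(2\lambda)$.
\end{proof}

\section{Upper bounds}\label{sec:upper}

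We first bound the step size from below (Lemma~\ref{lem:step}) and then count the
damped steps (Theorem~\ref{thm:upper}).

\paragraph{Standing setup}
In this section $A_{\max}\le1$ and $\lambda\le1$. This can always be arranged by
replacing $(A,b,\lambda)$ with $(tA,tb,t^2\lambda)$, which preserves
\eqref{eq:primal} but reweights the two blocks of $F$. The letter $C$ denotes
constants that depend only on $\mu$, $\gamma$, and $\bar\eta$. Define
\[
 \kappa(\tau):=\frac{1+\tau}{\lambda(\lambda+\tau)},\qquad
 \theta:=\frac{(1-\mu)(1-\bar\eta)}{32},\qquad
 \Lambda_k:=\kappa(\tau_k)\rho_k+\tau_k|F_\tau(z^k)-r^k_\tau| .
\]
The function $\kappa$ is nonincreasing, with $1/\lambda\le\kappa\le1/\lambda^2$.
Hence
\begin{equation}\label{eq:K}
 \Lambda_k\le K\rho_k,\qquad\text{where}\quad
 K:=\kappa\bigl(\inf_k\tau_k\bigr)+2\sup_k\tau_k\le\lambda^{-2}+2\sup_k\tau_k<\infty .
\end{equation}

\begin{lemma}[Step-size bound]\label{lem:step}
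If $0\le\alpha\le\min\{1,1/(12\Lambda_k)\}$, then $\alpha\le\bar\alpha_k$ and
\begin{equation}\label{eq:descent}
 \rho(z^k+\alpha d^k)\le\bigl(1-\alpha(1-\eta_k)+32\Lambda_k\alpha^2\bigr)\rho_k .
\end{equation}
Moreover, $\Lambda_k\le\theta$ implies $\alpha_k=1$, and $\alpha_k<1$ implies
$\alpha_k\Lambda_k\ge\gamma\theta$.
\end{lemma}

\begin{proof}
Drop the index $k$ and put $(u,v):=F(z)-r$. Then $DF(z)d=-(u,v)$ and
$\norm{(u,v)}\le2\rho$. By the arithmetic--geometric mean inequality,
\[
 \norm{(u,v)}_\tau\le\frac{2\rho}\lambda+\sqrt{\frac\tau\lambda}\,|v|
 \le\frac{2\rho}\lambda+\frac{\tau|v|}2+\frac{|v|}{2\lambda}\le3\Lambda .
\]
Thus Lemma~\ref{lem:local} applies to $\alpha d$. It gives
$\tau+\alpha\Delta\tau\ge\tau/2\ge\hat\tau/2$, so $\alpha\le\bar\alpha$. It also
bounds the norm of the last term in \eqref{eq:identity} by
\[
 2(1+\tau)\E(z,z+\alpha d)
 \le8\alpha^2\bigl(\kappa(\tau)\norm u^2+v^2+\tau v^2\bigr)\le32\alpha^2\Lambda\rho .
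\]
The other two terms sum to $(1-\alpha)F(z)+\alpha r$, which proves
\eqref{eq:descent}. It follows that every $\alpha\le\min\{1,\theta/\Lambda\}$ is at
most $\bar\alpha$ and passes the test in Step~3. The last two assertions follow.
\end{proof}

\begin{theorem}[Iteration complexity]\label{thm:upper}
Under the standing setup, let $0<\eps\le1/2$. Then
\[
 N_\eps\le C(M+\log\eps^{-1}),\qquad\text{and for exact runs}\qquad
 N_\eps\le CM+\log_2\log_2\eps^{-1},
\]
where $M$ may be chosen as follows.
\begin{enumerate}[(i)]
\item For arbitrary $b$, $c$, $q$, and $z^0$, take $M=1+K\rho_0$.
\item For scale-exact runs on $\cP(Z,\lambda)$, take
$M=Z/\lambda^2+Z^2\log(2Z)/\lambda$.
\item For arbitrary runs on $\cP(Z,\lambda)$, take
$M=Z/\lambda^2+Z^3/\lambda+Ze^{3\bar\eta Z}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step}, at most $(\gamma\theta)^{-1}\sum_k\alpha_k\Lambda_k$ steps
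have $\alpha_k<1$. Every other step multiplies $\rho_k$ by at most $1-\bar\mu$. In
an exact run, once $K\rho_k\le\theta/2$, all steps are full and \eqref{eq:descent}
gives $32K\rho_{k+1}\le(32K\rho_k)^2$ with $32K\rho_k\le1/2$. Since $K\ge1$, both
estimates follow once we show that
\begin{equation}\label{eq:goal}
 \sum_k\alpha_k\Lambda_k+\log(2+K\rho_0)\le CM .
\end{equation}

Part (i). Inequality \eqref{eq:armijo} gives $\sum_k\alpha_k\rho_k\le\rho_0/\bar\mu$.
Now use \eqref{eq:K}.

Part (ii). The last row of \eqref{eq:identity} reads
\begin{equation}\label{eq:scalar}
 F_\tau(z^{k+1})=(1-\alpha_k)F_\tau(z^k)+\alpha_kr^k_\tau-\E_k .
\end{equation}
With $r_\tau^k=0$ and \eqref{eq:start}, this gives $F_\tau(z^k)\le2$ for all $k$.
Lemma~\ref{lem:scale}(ii) then gives $\tau_k\le21Z^2/\lambda$, which bounds the
logarithm in \eqref{eq:goal}.

We also have $\tau_k|F_\tau(z^k)|\le42Z^2/\lambda$. This is clear when
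$F_\tau(z^k)\ge0$. Otherwise Lemma~\ref{lem:scale}(ii) bounds the product by
$7Z^2/\lambda-\tau_k\log\tau_k\le8Z^2/\lambda$. The same product is at most
$21Z^2\rho_k/\lambda$, so
\[
 \Lambda_k\le\frac{\rho_k}{\lambda^2}+\frac{63Z^2}\lambda\cdot\frac{\rho_k}{1+\rho_k}.
\]
By \eqref{eq:armijo},
\[
 \bar\mu\sum_k\frac{\alpha_k\rho_k}{1+\rho_k}
 \le\sum_k\frac{\rho_k-\rho_{k+1}}{1+\rho_k}\le\log(1+\rho_0).
\]
Since $\rho_0\le3Z$, this proves \eqref{eq:goal}.

Part (iii). Now \eqref{eq:scalar} gives $F_\tau(z^k)\le\max\{2,3\bar\eta Z\}$. By
Lemma~\ref{lem:scale}(ii), $\tau_k\le21Z^2/\lambda+e^{1+3\bar\eta Z}$. Apply part~(i).
\end{proof}

The first term in part~(ii) dominates when $\lambda Z\log(2Z)\le1$. We do not know
whether the second term is needed outside this range.

\begin{remark}[Computing scale-exact directions]\label{rem:scaleexact}
Solve the positive definite system
\[
 \bigl(\lambda I+\tau A\Diag(p)A^\top\bigr)\Delta y=F_y+\tau F_\tau Ap
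\]
with residual at most $\eta\rho$, and set
$\Delta\tau=\tau(\ip{Ap,\Delta y}-F_\tau)$. Substitution in \eqref{eq:F} shows that
$r_\tau=0$ and that $r_y$ is the residual of this system. Scale-exactness is
therefore compatible with iterative linear solvers.
\end{remark}

\section{Lower bounds}\label{sec:lower}

Section~\ref{sec:budget} proves a lower bound for every run of
Algorithm~\ref{alg}, and deduces that the term $Z/\lambda^2$ cannot be improved.
Sections~\ref{sec:dip} and~\ref{sec:laplace} treat problems whose solutions have
scale of order one. There the directions are exact, but the step sizes need not come
from a line search.

\subsection{The entropy budget}\label{sec:budget}

\begin{theorem}[Lower bound for every run]\label{thm:budget}
Let $\Gamma:=1+2/\bar\mu$. Every run of Algorithm~\ref{alg} has the following
properties.
\begin{enumerate}[(i)]
\item For arbitrary data and any start with $\rho_0>0$, we have
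$\sum_k\E_k\le\Gamma\rho_0$. Hence every iterate $z^N$ satisfies
\[
 N\ge\frac{\bigl(|\log(\tau_N/\tau_0)|-\Gamma\rho_0\bigr)_+^2}{2\Gamma\rho_0}.
\]
\item If the problem is in $\cP(Z,\lambda)$, with $A^\top b\le-\omega\ones$ and
$0<\lambda\le\omega/(24\Gamma Z)$, then
\[
 N_{\omega/2}\ge\frac{\omega^2}{384\,\Gamma Z\lambda^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i). Sum \eqref{eq:scalar} and use \eqref{eq:armijo}:
\[
 \sum_{k<N}\E_k=F_\tau(z^0)-F_\tau(z^N)
 -\sum_{k<N}\alpha_k\bigl(F_\tau(z^k)-r_\tau^k\bigr)
 \le\rho_0+\rho_N+\frac2{\bar\mu}(\rho_0-\rho_N)\le\Gamma\rho_0 .
\]
Then apply Lemma~\ref{lem:count}.

Part (ii). Since $\omega\le Z$, we have $\lambda\le1/2$. For $N=N_{\omega/2}$,
Lemma~\ref{lem:scale}(iii) gives $|\log\tau_N|\ge\omega/(4\lambda)$. Apply
Lemma~\ref{lem:count} with $B=3\Gamma Z\le\omega/(8\lambda)$.
\end{proof}

In particular, the scalar problem
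\begin{equation}\label{eq:scalarproblem}
 m=n=1,\qquad A=q=1,\qquad c=0,\qquad b=-Z
\end{equation}
has $\omega=Z$. It satisfies $N_{1/2}\ge Z/(384\Gamma\lambda^2)$ whenever
$\lambda\le1/(24\Gamma)$, which completes the proof of Theorem~\ref{thm:main}(i).

\subsection{Transient collapse of the scale}\label{sec:dip}

A \emph{damped Newton sequence} is any sequence in $\R^m\times\R_{++}$ with
\[
 z^{k+1}=z^k-\alpha_kDF(z^k)^{-1}F(z^k),\qquad0\le\alpha_k\le1 .
\]
Put $\pi_k:=\prod_{i<k}(1-\alpha_i)$. The next lemma shows that $Ax^k+\lambda y^k$
stays near the segment from $Aq$ to $b$ as long as $F_\tau$ is small and the scale
is bounded.

\begin{lemma}[Tracking]\label{lem:track}
Let $\norm q_1=1$, $c=-\ones$, and $z^0=(0,1)$. Every damped Newton sequence
satisfies, for $k\ge1$,
\begin{equation}\label{eq:trackE}
 F_\tau(z^k)\le0,\qquad\E_{k-1}\le\rho_k,\qquad\pi_k\sum_{i<k}\E_i\le\rho_k,
\end{equation}
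and
\begin{equation}\label{eq:track}
 Ax^k+\lambda y^k=\pi_kAq+(1-\pi_k)b+A\xi^k,\qquad
 \xi^k\in\rho_k\Bigl(\max_{i<k}\tau_i\Bigr)(\Delta_n-\Delta_n).
\end{equation}
\end{lemma}

\begin{proof}
Here $F(z^0)=(b-Aq,0)$. Iterating \eqref{eq:identity} gives
\[
 F(z^k)=\pi_kF(z^0)-\sum_{i<k}w_i
 \begin{bmatrix}\tau_iA(\hat p^i-p^i)\\1\end{bmatrix},
 \qquad w_i:=\E_i\prod_{i<l<k}(1-\alpha_l).
\]
Thus $\sum_iw_i=-F_\tau(z^k)\le\rho_k$. Since $w_{k-1}=\E_{k-1}$ and
$w_i\ge\pi_k\E_i\ge0$, we obtain \eqref{eq:trackE}. For \eqref{eq:track}, take
$\xi^k=\sum_iw_i\tau_i(\hat p^i-p^i)$ and note that $\Delta_n-\Delta_n$ is convex
and contains $0$.
\end{proof}

We now choose the data so that this segment crosses the cone $\{y:A^\top y<0\}$,
although neither endpoint lies in it:
\begin{equation}\label{eq:dip}
 a=\frac1{200},\qquad
 A=a\begin{bmatrix}1&-1\\0.1&0.1\end{bmatrix},\qquad
 b=-a\begin{bmatrix}1.1\\0.9\end{bmatrix},\qquad
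 q=\begin{bmatrix}0.9\\0.1\end{bmatrix},\qquad c=-\ones .
\end{equation}

\begin{theorem}[Transient collapse]\label{thm:dip}
Let $0<\lambda\le10^{-8}$ and $L:=1/(1.6\cdot10^6\lambda)$. Problem \eqref{eq:dip}
belongs to $\cP(1,\lambda)$, has $|\tau^*-1|\le1/2$, and satisfies $x^*\to(0,1)$ as
$\lambda\downarrow0$. Consider any damped Newton sequence from $z^0=(0,1)$ with
$\rho_k\le\frac32\rho_0$ for all $k$. If $\norm{x^N-x^*}_1\le0.9$, then
\[
 \min_{k\le N}\tau_k\le e^{-L}\qquad\text{and}\qquad N\ge9L^2 .
\]
\end{theorem}

\begin{proof}
\emph{Step (a): The solution.}
For $\bar x=(0,1)$ we have $A^\top(A\bar x-b)=(0.2a^2,0)$. Hence
$\norm{Ax-b}^2-\norm{A\bar x-b}^2\ge\norm{A(x-\bar x)}^2$ for $x\ge0$. The remaining
part of the objective, $\sum_j(x_j\log(x_j/q_j)-x_j)$, is at least $-1$ everywhere
and equals $\log10-1$ at $\bar x$. Comparing $x^*$ with $\bar x$ gives
\[
 \norm{A(x^*-\bar x)}\le\sqrt{5\lambda}\le0.05a .
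\]
Therefore $x^*\to\bar x$, $x_1^*-x_2^*\le-0.95$, and $|\tau^*-1|\le1/2$.

\emph{Step (b): Coordinates.}
We have $\rho_0=a\sqrt{4.61}$, so $\rho_k\le1/50$. Put
\[
 \sigma_k:=p_1^k-p_2^k=\tanh(ay_1^k+\log3),\qquad Y^k:=\lambda y^k/a,\qquad
 t_k:=1-\pi_k .
\]
Then $\sigma_0=0.8$, and \eqref{eq:track} becomes
\begin{align}
 \tau_k\sigma_k+Y_1^k&=0.8-1.9t_k+\zeta_k,\qquad
 |\zeta_k|\le0.04\max_{i<k}\tau_i,\label{eq:dip1}\\
 0.1\tau_k+Y_2^k&=0.1-t_k.\label{eq:dip2}
\end{align}
By Step (a), the hypothesis on $x^N$ implies $\sigma_N<0$. Let $J\le N$ be the first
index with $\sigma_J<0$.

We claim that $\tau_k\le2$ for $k<J$. At a first violation, $|\zeta_k|\le0.08$, and
\eqref{eq:dip2} gives $Y_2^k<0$. Lemma~\ref{lem:scale}(i) and $F_\tau(z^k)\le0$ give
$\sigma_kY_1^k+0.1Y_2^k>0$. Since $\sigma_k\ge0$, we get $Y_1^k>0$, and so
$\sigma_k>0.8$. The left side of \eqref{eq:dip1} then exceeds $1.6$, while the right
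side is at most $0.88$. This proves the claim, and it follows that
$|\zeta_J|\le0.08$.

\emph{Step (c): The crossing.}
Pinsker's inequality and \eqref{eq:trackE} give
\[
 |\sigma_J-\sigma_{J-1}|=\norm{p^J-p^{J-1}}_1\le\sqrt{2\E_{J-1}}\le0.2 .
\]
Hence $-0.2\le\sigma_J<0$, so $-2\le ay_1^J\le0$ and $-0.01\le Y_1^J\le0$. Now
\eqref{eq:dip1} gives $1.9t_J\ge0.72$, and \eqref{eq:dip2} gives $Y_2^J\le-1/4$. The
definition of $p$ implies $p_1p_2=q_1q_2\exp(0.2ay_2-2h(y))$. Since
$p_1^Jp_2^J\ge0.24>q_1q_2$,
\[
 \log\tau_J\le h(y^J)\le0.1ay_2^J\le-\frac{a^2}{40\lambda}=-L .
\]

\emph{Step (d): The count.}
As $\tau_J\le1$, \eqref{eq:dip1} also gives $1.9t_J\le1.09$, so $\pi_J\ge0.4$. By
\eqref{eq:trackE}, $\sum_{k<J}\E_k\le1/20$. Lemma~\ref{lem:count} yields
$J\ge10(L-1/20)^2$, which is at least $9L^2$ because $L\ge62.5$.
\end{proof}

\begin{remark}[Floors and underflow]
The experiments in \cite[Section~7]{BBFH} use exact directions and raise $\hat\tau$
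to at least $10^{-16}$. At $\lambda=10^{-8}$, Theorem~\ref{thm:dip} requires a scale
below $10^{-27}$ and more than $35{,}000$ iterations. With that floor, the primal
iterates for \eqref{eq:dip} therefore never come within $\ell_1$-distance $0.9$ of
the solution. This is consistent with \cite[Theorem~5.1]{BBFH}, which assumes a
valid lower bound $\hat\tau$. At $\lambda=10^{-10}$ the required scale is smaller
than every positive double-precision number. Storing $\log\tau$ would remove this
underflow, but would not reduce the iteration count.
\end{remark}

\subsection{A positive kernel with bounded scale}\label{sec:laplace}

So far the lower bounds have come from the first term of \eqref{eq:E}. The second
term makes it expensive to move a narrow peak. To quantify this we need a
transport--entropy inequality, whose last step is the standard argument
of~\cite{BG99}.

\begin{lemma}[Cost of moving a peak]\label{lem:peak}
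Let $t_j=j/n$, and let $p'\in\Delta_n$ satisfy $p'_j\propto\exp(Ut_j-Vt_j^2)$ with
$V>0$. Then every $p\in\Delta_n$ satisfies
\[
 \Bigl(\sum_j(p_j-p_j')t_j\Bigr)^2\le\Bigl(\frac4{n^2}+\frac2V\Bigr)\KL(p\,\|\,p').
\]
\end{lemma}

\begin{proof}
Let $l$ be a mode of $p'$, and extend $p'$ by zero. The second differences of
$\log p'_j$ equal $-2V/n^2$, so $p'_{l+i}\ge(1+2Vi/n^2)p'_{l+i+1}$ for $i\ge0$.
Multiplying by $i$ and summing by parts gives
\[
 \frac{2V}{n^2}\sum_{i\ge0}i^2p'_{l+i+1}\le\sum_{i\ge1}p'_{l+i}.
\]
The same holds to the left of $l$. Thus $\sum_jp_j'(|j-l|-1)_+^2\le n^2/(2V)$, and
the variance of $t_j$ under $p'$ is at most $\nu:=2/n^2+1/V$.

This bound holds for every $U$, so $s\mapsto\log\sum_jp_j'e^{st_j}$ has second
derivative at most $\nu$. By Jensen's inequality,
\[
 s\sum_jp_jt_j-\KL(p\,\|\,p')\le\log\sum_jp_j'e^{st_j}
 \le s\sum_jp_j't_j+\frac{\nu s^2}2 .
\]
Optimizing over $s$ proves the lemma.
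\end{proof}

Let $g(t):=(1,t,t^2)$ and $w:=(1/4,-1,1)$, so that $\ip{w,g(t)}=(t-1/2)^2$. For
$0<\delta<1/4$ and $0<a\le1/2$, consider
\begin{equation}\label{eq:laplace}
 n=\lceil\lambda^{-1/2}\rceil,\qquad A_j=a\,g(j/n),\qquad
 b=a\bigl(g(1/2)-\delta w\bigr),\qquad q=\ones/n,\qquad c=-\ones .
\end{equation}
This problem belongs to $\cP(1,\lambda)$, and $A$ and $b$ have positive entries. The
matrix is a Laplace kernel with times $0,1,2$ and frequencies $\log(n/j)$. The data
are those of a single spectral line, perturbed by noise of relative size $O(\delta)$.

\begin{theorem}[A noisy spectral line]\label{thm:laplace}
For every $\delta\in(0,1/4)$ there are $a\in(0,1/2]$ and $c_0>0$ such that the
following holds for \eqref{eq:laplace} and all sufficiently small $\lambda$. Every
damped Newton sequence from $z^0=(0,1)$ with $\rho_k\le2\rho_0$ for all $k$ satisfies
\[
 c_0\le\tau_k\le3\quad\text{for all }k,\qquad\text{and}\qquad
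 N_{a^2}\ge c_0/\lambda .
\]
Exact runs of Algorithm~\ref{alg} have $N_{a^2}=\Theta(1/\lambda)$.
\end{theorem}

\begin{proof}
We describe a limiting path, show that the iterates follow it, and locate a part of
it along which a narrow peak moves.

\emph{Step (a): The limiting path.}
Let $\mathcal K$ be the convex cone generated by $g([0,1])$; it is closed. Put
$\bar g:=(1,1/2,1/3)$, $\hat b:=b/a$, and $\ell(\pi):=\pi\bar g+(1-\pi)\hat b$ for
$0\le\pi\le1$. Moreau's decomposition writes $\ell(\pi)=P(\pi)+R(\pi)$, with $P(\pi)$
in $\mathcal K$, $R(\pi)$ in its polar cone, and $\ip{P(\pi),R(\pi)}=0$. Both maps
are continuous, with $P(0)=g(1/2)$ and $R(0)=-\delta w$. Since
$\ip{\ell(\pi),g(0)}>0$, we have $P(\pi)\ne0$. The first coordinate $P_1$ is
therefore bounded away from zero. Define
\[
 \vartheta(\pi):=P_2(\pi)/P_1(\pi),\qquad\chi(\pi):=\ip{w,P(\pi)}/P_1(\pi)\ge0 .
\]

The function $\chi$ vanishes only at $0$. Indeed, if $\chi(\pi)=0$, then $P(\pi)$ is
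a positive multiple of $g(1/2)$. The polynomial $t\mapsto\ip{R(\pi),g(t)}$ is then
nonpositive on $[0,1]$ and vanishes at $1/2$, so $R(\pi)$ is a multiple of $w$. Thus
$\ell(\pi)$ lies in the span of $g(1/2)$ and $w$. This span contains $\hat b$ but not
$\bar g$, which forces $\pi=0$.

Choose $\pi_+\in(0,1)$ with $R_3\le-\delta/2$ on $[0,\pi_+]$. On that interval the
polynomial is strictly concave and nonpositive on $[0,1]$, so it has at most one
zero there. Orthogonality makes $P(\pi)$ a multiple of $g(\vartheta(\pi))$, and so
\begin{equation}\label{eq:chi}
 \chi(\pi)=(\vartheta(\pi)-1/2)^2\qquad(0\le\pi\le\pi_+).
\end{equation}
Choose $\omega>0$ with $\chi>25\omega^2$ on $[\pi_+,1]$, and $\pi_->0$ with
$\chi<\omega^2$ on $[0,\pi_-]$. These choices, and the constants in $O(\cdot)$ in
Steps (b) and (c), depend only on $\delta$. We take $a$ small in terms of $\delta$,
and then let $\lambda\downarrow0$.

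\emph{Step (b): The iterates follow the path.}
Put $X^k:=Ax^k/a\in\mathcal K$ and $Y^k:=\lambda y^k/a$. Since $X^0\to\bar g$ and
$\hat b-\bar g=(-\delta/4,\delta,-1/12-\delta)$, we have $a/12\le\rho_0\le a/2$ for
small $\lambda$. Hence $\rho_k\le a$ and $\norm{X^k+Y^k}\le\norm{\hat b}+1\le3$.
Lemma~\ref{lem:scale}(i) and \eqref{eq:trackE} give
\begin{equation}\label{eq:XY}
 \ip{X^k,Y^k}\ge(\lambda/a^2)\,\tau_k\log\tau_k\ge-\lambda/a^2 .
\end{equation}
If $\tau_k>1$, this inner product is positive, and so $\tau_k=X^k_1\le\norm{X^k}\le3$.
Thus $\tau_k\le3$ always, and $X^k$ and $Y^k$ are bounded. The set $g([0,1])$ has
diameter $\sqrt2$, so \eqref{eq:track} gives
\begin{equation}\label{eq:near}
 \norm{A\xi^k}\le5a^2,\qquad\norm{X^k+Y^k-\ell(\pi_k)}\le5a+o(1).
\end{equation}
Here and below, $o(1)$ is uniform in $k$ and in the sequence.

Since $p_j^k\le1$, we have $\ip{A_j,y^k}\le h(y^k)+\log n\le a+\log(3n)$. Together
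with the boundedness of $Y^k$, this gives $\ip{g(t),Y^k}\le o(1)$ on $[0,1]$. With
$P=P(\pi_k)$ and $R=R(\pi_k)$, we obtain from \eqref{eq:XY} that
\[
 \ip{X^k-P,Y^k-R}=\ip{X^k,Y^k}-\ip{X^k,R}-\ip{P,Y^k}\ge-o(1).
\]
Squaring the second estimate in \eqref{eq:near} now shows that, for small $\lambda$,
\begin{equation}\label{eq:moreau}
 \norm{X^k-P(\pi_k)}^2+\norm{Y^k-R(\pi_k)}^2\le(6a)^2 .
\end{equation}
In particular $\tau_k\ge\min_\pi P_1(\pi)-6a$, which is positive for small $a$.

\emph{Step (c): The peak moves.}
By \eqref{eq:moreau},
\[
 \vartheta_k:=\sum_jp_j^kt_j=\vartheta(\pi_k)+O(a),\qquad
 \sum_jp_j^k(t_j-1/2)^2=\chi(\pi_k)+O(a).
\]
Pinsker's inequality and \eqref{eq:trackE} give $\norm{p^{k+1}-p^k}_1\le\sqrt{2a}$.
Hence $|\chi(\pi_{k+1})-\chi(\pi_k)|\le3\omega^2$ for small $a$.

Suppose $\rho_N\le a^2$. Since $F_y(z^N)=\pi_NF_y(z^0)-A\xi^N$, \eqref{eq:near} gives
$\pi_N\rho_0\le6a^2$. Thus $\pi_N\le72a\le\pi_-$. Let $I$ be the first index with
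$\chi(\pi_I)\le25\omega^2$, and $J$ the first with $\chi(\pi_J)\le4\omega^2$. The
bound on the increments gives $\chi(\pi_I)>16\omega^2$ and $\chi(\pi_J)>\omega^2$.
Therefore $I<J\le N$ and $\pi_-<\pi_J\le\pi_I<\pi_+$. By \eqref{eq:chi},
\[
 |\vartheta_I-\vartheta_J|\ge2\omega-O(a)\ge\omega .
\]

\emph{Step (d): The count.}
For $k\ge I$, \eqref{eq:moreau} gives $Y_3^k\le-\delta/4$. So $p^k$ has the form in
Lemma~\ref{lem:peak}, with $V=-ay_3^k\ge a^2\delta/(4\lambda)$. With
$C_0:=4+8/(a^2\delta)$, that lemma gives
$(\vartheta_k-\vartheta_{k+1})^2\le C_0\lambda\E_k$ for $k\ge I$. By the
Cauchy--Schwarz inequality and \eqref{eq:trackE},
\[
 \omega^2\le(J-I)\,C_0\lambda\sum_{k<J}\E_k\le NC_0\lambda a/\pi_- .
\]
This is the lower bound. For exact runs, $c_0\le\tau_k\le3$ gives $K=O(1/\lambda)$
in \eqref{eq:K}, and Theorem~\ref{thm:upper}(i) supplies the upper bound.
\end{proof}

\section{An exponential lower bound for inexact directions}\label{sec:inexact}

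This section shows that an exponential term in Theorem~\ref{thm:upper}(iii) is
unavoidable. An error of size $\eta Z$ in the scale equation is admissible in
Step~1, but it can move $\log\tau$ by a comparable amount. The directions below are
chosen adversarially; we do not claim that a particular linear solver produces them.

\begin{theorem}[Exponentially long runs]\label{thm:inexact}
Fix $\mu,\gamma,\eta\in(0,1)$. For every sufficiently large $Z$ there are a problem
in $\cP(Z,Z^{-2})$, with $m=3$ and $n=6$, and a run of Algorithm~\ref{alg} with
$\eta_k\equiv\eta$, such that
\[
 \rho_k\ge Z/2\qquad\text{for all }k\le e^{\eta Z/40}.
\]
Every scale-exact run on the same problem has $N_{1/2}=O(Z^5)$.
\end{theorem}

\begin{proof}
The last assertion is Theorem~\ref{thm:upper}(ii). In the construction, the first
coordinate of $y$ keeps the residual large. The second makes long trial steps fail,
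so that the scale has time to grow. The third forces very short steps once the scale
is large. Constants in $O(\cdot)$ depend only on $\gamma$ and $\eta$, and all
estimates are for large $Z$.

\emph{Step (a): The problem.}
Set
\[
 \lambda=Z^{-2},\quad S=\frac{\eta Z}4,\quad L=\frac S4,\quad
 a=\frac{e^{-L/2}}Z,\quad R=\frac{10\gamma Z}{1-\gamma},\quad W=\frac R2+Z .
\]
Index the columns by $(i,j)\in\{-1,0,1\}\times\{0,1\}$, and let
\[
 A_{(i,j)}=(0,\,i/2,\,-ja),\qquad q_{(i,j)}=\frac{e^{-W|i|}}{2(1+2e^{-W})},\qquad
 b=(Z,0,0),\qquad c=-\ones .
\]
With $w:=ay_3$, we have $h(y)=f(y_2)+\log\frac{1+e^{-w}}2$, where
\[
 f(t):=\log\frac{1+2e^{-W}\cosh(t/2)}{1+2e^{-W}} .
\]
The derivatives $f'(t)$ and $f''(t)$ are the mean and variance of $i/2$ under a
distribution that gives $i\ne0$ probability at most $2e^{-W}\cosh(t/2)$. Also
$f(t)\ge|t|/2-W-1$. Hence
\begin{equation}\label{eq:wall}
 |f|,|f'|,|f''|\le2e^{-Z}\ \text{ on }[-R,R],\qquad
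 f(t)\ge4Z-1\ \text{ for }|t|\ge R/\gamma .
\end{equation}
Put $\sigma(w):=1/(1+e^w)$, $T:=\tau e^{-L}$, and $G:=w-T\sigma(w)$. Then
\[
 F_y=\bigl(Z-\lambda y_1,\ -\lambda y_2-\tau f'(y_2),\ -(\lambda/a)G\bigr).
\]
Since $\rho_k\le\rho_0\le2Z$, every iterate satisfies
\begin{equation}\label{eq:valley}
 |G_k|\le\omega:=2Z^2e^{-\eta Z/32}.
\end{equation}
If also $T_k\le1$, then $w_k=G_k+T_k\sigma(w_k)\in[-\omega,1/2+\omega]$, and so
$1/3\le\sigma(w_k)\le0.51$.

\emph{Step (b): The directions.}
Let $\alpha_*$ be the largest power of $\gamma$ with $\alpha_*S\le1$. Until $T_k$
first exceeds $1$, choose
\begin{gather*}
 \Delta\tau=S\tau,\qquad\Delta y_1=\frac{Z-\lambda y_1}\lambda,\qquad
 \Delta y_2=\frac{\bar y_2-y_2}{\alpha_*},\\
 a\Delta y_3=\Delta w:=\frac{ST\sigma-G}{1+T\sigma(1-\sigma)} .
\end{gather*}
All quantities are evaluated at $z^k$, with $\bar y_2=-R$ if $y_2\ge0$ and
$\bar y_2=R$ otherwise. Afterwards use exact directions. Note that
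$|\Delta w|\le2S/3$.

We show by induction that, during this first phase, $|y_2^k|\le R$,
$\rho_k\ge Z/2$, the direction is admissible, and $\alpha_k\le\alpha_*$. Assume this
for all earlier indices. If $k\ge1$, then $y_2^k$ lies between $y_2^{k-1}$ and
$\pm R$, so $|y_2^k|\le R$. Since $\log(1+t)\ge t\log2$ on $[0,1]$,
\begin{equation}\label{eq:time}
 \sum_{i<k}\alpha_i\le\frac{\log\tau_k}{S\log2}\le\frac L{S\log2}<\frac12 .
\end{equation}
The first component of $F(z^k)$ is $Z\prod_{i<k}(1-\alpha_i)$, so $\rho_k\ge Z/2$.

The first and third components of $r_y^k$ vanish by construction. Because
$|\Delta y_2|\le2RS/\gamma=O(Z^2)$ and $1\le\tau\le e^{Z/16}$, \eqref{eq:wall} shows
that the second is
\[
 -\lambda(y_2+\Delta y_2)-\tau\bigl((1+S)f'(y_2)+f''(y_2)\Delta y_2\bigr)=O(1).
\]
Moreover,
\[
 |r_\tau^k|=|F_\tau+S-f'(y_2)\Delta y_2+\sigma\Delta w|\le L+S+S/2+O(1).
\]
Thus $\norm{r^k}\le2S\le\eta\rho_k$, and the direction is admissible.

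Finally, $\bar\alpha_k=1$ because $\Delta\tau>0$. A trial step
$\alpha\in[\alpha_*/\gamma,1]$ has $|y_2+\alpha\Delta y_2|\ge R/\gamma$. By
\eqref{eq:wall}, the trial point satisfies
\[
 F_\tau\le L+\log(1+S)-(4Z-1)+\log2<-2Z,
\]
and it is rejected. Hence $\alpha_k\le\alpha_*$, which completes the induction.

\emph{Step (c): The slow passage.}
Since $\rho_k\to0$ by Theorem~\ref{thm:upper}, there is a first index $J$ with
$T_J>1$. Let $I$ be the first index with $T_I\ge1/4$. Each step at most doubles $T$,
so $T_I\le1/2$, and therefore
\begin{equation}\label{eq:length}
 \sum_{I\le k<J}\alpha_kS\ge\log(T_J/T_I)\ge\log2 .
\end{equation}
Fix $k$ with $I\le k<J$. Then $\Delta w\ge\frac45(S/12-\omega)\ge S/16$. Along the
step,
\[
 G(\alpha)=w_k+\alpha\Delta w-T_k(1+\alpha S)\,\sigma(w_k+\alpha\Delta w),
 \qquad G'(0)=-G_k .
\]
For $0\le\alpha\le\alpha_k$ the argument of $\sigma$ lies in $[-2,2]$, where
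$\sigma(1-\sigma)\ge1/10$. Consequently
\[
 G''(\alpha)=T_k\,\sigma(1-\sigma)\,\Delta w\,
 \bigl[2S-(1+\alpha S)(1-2\sigma)\Delta w\bigr]
 \ge\frac14\cdot\frac1{10}\cdot\frac S{16}\cdot\frac{2S}3\ge\frac{S^2}{1000}.
\]
Thus $G_{k+1}\ge(1-\alpha_k)G_k+(\alpha_kS)^2/2000$. By \eqref{eq:time},
$\sum_{k<J}\alpha_k\le1/2+1/S\le1$. Summing and using \eqref{eq:valley} gives
\[
 \sum_{I\le k<J}(\alpha_kS)^2\le6000\,\omega .
\]
With \eqref{eq:length} and the Cauchy--Schwarz inequality, we conclude that
\[
 J\ge\frac{(\log2)^2}{6000\,\omega}>e^{\eta Z/40}.
\]
Since $\rho_k\ge Z/2$ for $k<J$, the theorem follows.
\end{proof}

\section{Other globalizations}\label{sec:other}

We finally allow arbitrary directions. For a problem in $\cP(Z,\lambda)$, call a
sequence in $\R^m\times\R_{++}$ from $z^0=(0,1)$ \emph{model-bounded} if
\[
 \norm{F(z^k)}\le4Z\qquad\text{and}\qquad
 \norm{F(z^k)+DF(z^k)(z^{k+1}-z^k)}\le4Z\qquad\text{for all }k .
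\]
By \eqref{eq:start}, this covers every method whose steps decrease both $\rho$ and
its linear model. Examples are the monotone Levenberg--Marquardt and trust-region
methods for $\norm F$, and the inexact Newton framework of Eisenstat and
Walker~\cite{EW94}. For fixed $Z$, the optimal order within this class is
$1/\lambda$. It is attained by classical continuation along the Newton
path~\cite{Deuf}.

\begin{theorem}[Optimal order for model-bounded sequences]\label{thm:other}
Let $Z\ge1$ and $0<\lambda\le1/2$.
\begin{enumerate}[(i)]
\item On problem \eqref{eq:scalarproblem}, every model-bounded sequence has
$N_{1/2}\ge1/(48\lambda)$.
\item Let $N=\lceil320Z/\lambda\rceil$ and $\pi_k=(1-k/N)_+$. On every problem in
$\cP(Z,\lambda)$, the iteration
\[
 z^{k+1}=z^k-DF(z^k)^{-1}\bigl(F(z^k)-\pi_{k+1}F(z^0)\bigr)
\]
is well defined and model-bounded. It satisfies
$N_\eps\le N+\lceil\log_2\log_2\eps^{-1}\rceil$ for $0<\eps\le1/2$.
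\end{enumerate}
\end{theorem}

\begin{proof}
Part (i). The last row of \eqref{eq:identity} gives $\E_k\le8Z$. If $\rho_N\le1/2$,
Lemmas~\ref{lem:scale}(iii) and~\ref{lem:count} yield
\[
 Z/(4\lambda)\le8ZN+4N\sqrt Z\le12ZN .
\]

Part (ii). We prove by induction that
$\zeta_k:=\norm{F(z^k)-\pi_kF(z^0)}_{\tau_k}\le1/32$; clearly $\zeta_0=0$. This norm
dominates the Euclidean norm, so the hypothesis and \eqref{eq:start} give
$\rho_k\le4Z$ and $F_\tau(z^k)\le2+1/32$. By Lemma~\ref{lem:scale}(ii),
$\tau_k\le21Z^2/\lambda$, and hence $\norm{F(z^0)}_{\tau_k}\le10Z/\lambda$. Therefore
\[
 \nu:=\norm{F(z^k)-\pi_{k+1}F(z^0)}_{\tau_k}
 \le\zeta_k+\frac{10Z}{\lambda N}\le\frac1{16}.
\]
Lemma~\ref{lem:local} gives $\tau_k/2\le\tau_{k+1}\le3\tau_k/2$. Together with
\eqref{eq:identity}, it also gives
\[
 \zeta_{k+1}\le\E_k\Bigl(\frac{4\tau_k^2}{\lambda^2}+1+\frac{3\tau_k}{2\lambda}\Bigr)^{1/2}
 \le2\Bigl(1+\frac{\tau_k}\lambda\Bigr)\E_k\le8\nu^2\le\frac1{32}.
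\]
This completes the induction. The linear model at step $k$ equals $\pi_{k+1}F(z^0)$,
so the sequence is model-bounded. For $k\ge N$ we have $\nu=\zeta_k\ge\rho_k$, and so
$8\zeta_{k+1}\le(8\zeta_k)^2$ with $8\zeta_N\le1/4$. The bound on $N_\eps$ follows.
\end{proof}

\end{document}
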